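\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\1}{\mathbf 1}
\newcommand{\D}{\mathcal D}
\newcommand{\RR}{\mathcal R}
\newcommand{\noi}{\noindent}
\newcommand{\pf}[1]{\medskip\noindent{\bf Proof of #1.}}
\newcommand{\qed}{\hfill$\Box$}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}

\begin{document}
\sloppy
\title{Minimax theory for nonparametric regression with fractional local to unity root errors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In regression with fractional local to unity root (FLUR) errors, the trend and the tempering parameter $\lambda_N\to0$ both act on the lowest frequencies. We determine when they can be separated. The memory parameter $d>0$ is unknown, and a nonparametric short memory factor is allowed; both lie in given classes. For trends in a given Nikolskii ball of smoothness $s\ge d-1/2$, we find the local minimax rate for $\lambda_N$. For pure FLUR errors with $d<1/2$ and $s>d+1/2$, consistent estimation is possible if and only if $N^{\gamma}\lambda_N\to\infty$, where $\gamma=(8s-1-2d)/(8s+2-8d)$. For $s\ge d+1/2$ and sub-Gaussian innovations, adaptation to the ball costs at most a power of $\log\log N$, and in a range next to the threshold we determine this cost exactly. Finally, we estimate the trend with the sharp minimax constant over Sobolev balls of integer order, without knowing the ball, $d$ or $\lambda_N$. This holds for every $\lambda_N\to0$ if $d<1/2$, and for polynomially growing $N\lambda_N^{2d}$ if $d\ge1/2$.
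\end{abstract}

\section{Introduction}

This paper studies optimal estimation in the fixed design regression model
\begin{equation}\label{model}
Y(j)=m\Big(\frac jN\Big)+X(j)\qquad(j=1,\ldots,N)
\end{equation}
when the errors have a fractional local to unity root (FLUR). The basic example is
\begin{equation}\label{flur}
(1-e^{-\lambda}B)^dX(j)=\sigma\zeta(j),
\end{equation}
where $B$ is the backward shift, the $\zeta(j)$ are i.i.d., $d>0$, and the tempering parameter $\lambda=\lambda_N$ tends to zero. For $d=1$ this is the local to unity autoregression. In general $X$ behaves like a fractionally integrated series up to lags of order $1/\lambda$ and like a short memory series beyond them, see \cite{SS}.

De Brabanter and Sabzikar \cite{DS} studied limit distributions of kernel estimators in this model. In their Remark 3.5 they raised two problems. The first is to estimate $\lambda_N$ from the data, for which they knew no method. The second is to find the optimal bandwidth and rate of convergence for $m$ when $\lambda$ depends on $N$. The problems are linked. The amount of smoothing depends on $\lambda$, while $\lambda$ shows itself through a bend of the spectrum at frequency $\lambda$, where the trend is also present.

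We solve both problems in the minimax sense. Theorem \ref{thm:rate} gives upper and lower bounds of the same order for the relative error in $\lambda$. They are nonasymptotic and hold for trends in a Nikolskii ball of any radius and of smoothness $s\ge d-1/2$. The estimator uses the ball, but not $d$ or $\sigma$. To describe the answer, take \eqref{flur} with $d<1/2$, a fixed ball with $s>d+1/2$, and $\lambda=N^{-\alpha}$. Put
\begin{equation}\label{exponents}
\gamma_*=\frac{4s-1}{4s+1-4d}\ <\ \gamma_0=\frac{2s}{2s+1-2d}\ <\ \gamma_1=\frac{8s-1-2d}{8s+2-8d}\ <\ 1 .
\end{equation}
Then the minimax relative error is of order
\[
(N\lambda)^{-1/2}\ \text{ if }\alpha\le\gamma_*,\qquad
(N^{\gamma_1}\lambda)^{-2}\ \text{ if }\gamma_*<\alpha<\gamma_1,\qquad
1\ \text{ if }\alpha\ge\gamma_1 .
\]
Thus strong tempering, $N\lambda\to\infty$, does not suffice for consistency. On the other hand, the bend need not be visible. For $\gamma_0<\alpha<\gamma_1$ the trend can exceed the errors at frequency $\lambda$ by a power of $N$, and $\lambda$ is still estimable. The reason is that tempering changes the logarithm of the spectrum by about $-d\lambda^2/\omega^2$ at frequencies $\omega\gg\lambda$, and a smooth trend dies out faster than this. For $s\le d+1/2$ it does not, and the threshold is $\gamma_0$.

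Theorem \ref{thm:adapt} treats an estimator that uses no information on the trend. For $s\ge d+1/2$ and sub-Gaussian innovations it loses at most a power of $\log\log N$, and for $\gamma_*<\alpha<\gamma_1$ its loss cannot be avoided. Theorem \ref{thm:trend} gives the sharp minimax loss for $m$ over Sobolev balls of integer order, and one estimator that attains it without knowing the ball, $d$, $\sigma$ or $\lambda$. For $d<1/2$ this covers every sequence $\lambda_N\to0$, including those for which $\lambda_N$ cannot be estimated. The optimal rate and bandwidth change order at $\lambda=N^{-\gamma_0}$, and not at $\lambda=1/N$.

The closest earlier results are the following. For fixed $\lambda$ and no trend, Whittle and likelihood estimators are studied in \cite{SMM}. For $d=1$ and no trend, the relative rate $(N\lambda)^{-1/2}$ is in \cite{PM}, and Otto \cite{Otto} gives unit root tests that allow a Lipschitz trend. Robinson \cite{Rob} and Hurvich, Lang and Soulier \cite{HLS} estimate $d$ under a smooth trend when there is no tempering. Optimal rates for $m$ under long memory go back to \cite{HH,Wang}. Data driven smoothing with unknown dependence is considered in \cite{SKR} under short memory, and in \cite{CDM} with penalties that are calibrated empirically under long memory. We know of no earlier estimator or lower bound for $\lambda_N$ with unknown $d$ and a nonparametric trend.

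Several of our tools are classical. We use quadratic variations \cite{IL} and a form of Lepski's method \cite{Lep}. Hiding a change of variance in a random mean is the device of \cite{WBCL}, and the mixture over scales that produces $\log\log N$ is due to Spokoiny \cite{Spo}. The constant in Theorem \ref{thm:trend} comes from Pinsker's filter \cite{Pin}, in the spline form of \cite{Spe,Nus}, and the selection rule is Mallows' criterion, analysed as in \cite{Li}.

Section \ref{sec:qv} states the assumptions and the properties of the quadratic variations. Section \ref{sec:lambda} deals with the tempering parameter and Section \ref{sec:trend} with the regression function. The proofs are in Appendix \ref{sec:proofs}.

Throughout, $\int$ without limits stands for $(2\pi)^{-1}\int_{-\pi}^\pi d\omega$. A sequence with spectral density $f$ has covariances $\int e^{ik\omega}f$, and $\Sigma(f)$ is the corresponding $N\times N$ Toeplitz matrix. We write $|x|$ for the Euclidean norm, $\|x\|_N^2=N^{-1}\sum_{j=1}^N|x(j)|^2$ with inner product $\langle\cdot,\cdot\rangle_N$, and $\mu(j)=m(j/N)$. A dyadic number is one of $1,2,4,\ldots$. The letters $c,C$ denote positive constants that may change from line to line, and $x\asymp y$ means $cy\le x\le Cy$.

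\section{Quadratic variations: Definitions and main properties}\label{sec:qv}

Fix $0<d_0<d_1$, $M\ge0$, $0<\beta\le2$, $\kappa\ge3$ and an integer $q\ge d_1+2$. These numbers are regarded as known, and all constants may depend on them. From Section \ref{sec:lambda} on, constants in the bounds may also depend on the smoothness $s$. For $\theta=(\tau,d,\lambda)\in(0,\infty)\times[d_0,d_1]\times[0,1]$ put
\begin{equation}\label{ftheta}
f_\theta(\omega)=\tau(a^2+w^2)^{-d}\asymp\tau(\lambda+|\omega|)^{-2d},\qquad a=2\sinh\frac\lambda2,\quad w=w(\omega)=|1-e^{i\omega}| .
\end{equation}

{\bf Assumption 1.} $X(j)=\sum_{k\in\mathbb Z}c_k\zeta(j-k)$, where the $c_k$ are real and square summable, and the $\zeta(k)$ are i.i.d.\ with mean zero, variance one and $\E\zeta^4\le\kappa$.

{\bf Assumption 2.} $X$ has spectral density $f=f_\theta e^{g}$, where $\lambda>0$ and $|g(\omega)|\le M|\omega|^\beta$.

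{\bf Assumption 3.} For some $0<s<q$ and $L>0$, the vector $\mu$ lies in the Nikolskii ball $\mathcal N_s(L)$. That is, for every integer $n\ge1$,
\[
\frac1N\sum_{qn<j\le N}\big((1-B^n)^q\mu(j)\big)^2\le\bar T_n:=L^2(n/N)^{2s}.
\]

We denote by $\mathcal P(\theta)$ the set of laws of $Y$ allowed by Assumptions 1--3. We say that the innovations are sub-Gaussian if, in addition, $\E e^{\zeta^2/\kappa}\le2$.

The pure FLUR model \eqref{flur} has $g=0$ and $\tau=\sigma^2e^{\lambda d}$, so it corresponds to $M=0$. A causal and invertible ARMA factor gives $\beta=2$. The general condition on $g$ is the usual one in semiparametric long memory models \cite{GRS}. Assumption 3 covers H\"older functions of order $s$, functions of bounded variation ($s=1/2$), and the continuous piecewise polynomials of \cite[Section 4]{DS} ($s=3/2$).

Let $\D$ be the set of dyadic $n$ with $2(q+2)n\le N$. For $n\in\D$ define
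\[
W_n=(1-B^n)^q\Big(\frac1n\sum_{l=0}^{n-1}B^l\Big)^2,\qquad
V_n=\frac1{N-(q+2)n}\sum_{(q+2)n<j\le N}\big(W_nY(j)\big)^2 .
\]
The filter $W_n$ is concentrated on frequencies of order $1/n$. Its squared gain is
\[
G_n(\omega)=w(n\omega)^{2q}\Big(\frac{w(n\omega)}{n\,w(\omega)}\Big)^4,\qquad\text{and we put}\quad F_n(\theta)=\int G_nf_\theta .
\]

\begin{prop}\label{prop:V}
(i) For every integer $n\ge1$, $F_n(\theta)\asymp\tau n^{-1}(\lambda+1/n)^{-2d}$.

\noi(ii) Under Assumptions 1--3 there are random variables $\xi_n\ge0$, $n\in\D$, with $\E\xi_n^2\le Cn/N$, and a constant $c_0>0$, such that on $\{\xi_n\le c_0\}$, with $F_n=F_n(\theta)$,
\begin{gather}
cF_n\le V_n\le CF_n+4\bar T_n,\label{Vcrude}\\
\big|\log(V_n/F_n)\big|\le C\big(\xi_n+Mn^{-\beta}+\bar T_n/F_n\big).\label{Vfine}
\end{gather}
(iii) For sub-Gaussian innovations, $\PP(\xi_n>x\sqrt{n/N})\le4e^{-cx^2}$ if $0<x\le\sqrt{N/n}$.
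\end{prop}

The next proposition shows that three scales determine $\theta$, however small $n\lambda$ may be.

\begin{prop}\label{prop:three}
For every sufficiently large dyadic $A$ there is $C=C(A)$ with the following property. If $n\ge A^2$ is dyadic and $\lambda,\lambda'\in[0,1/n]$, then
\[
\frac{|\log(\tau'/\tau)|}{\log n}+|d'-d|+n^2|\lambda'^2-\lambda^2|\le C\max_{k\in\{n,\,n/A,\,n/A^2\}}\Big|\log\frac{F_k(\theta')}{F_k(\theta)}\Big| .
\]
\end{prop}

From now on $A$ is a large dyadic constant that depends only on the numbers fixed at the start of this section.

\section{Estimation of the tempering parameter in fixed equispaced design}\label{sec:lambda}

For real $n\ge1$ define
\[
b(n)=\frac{L^2}{\tau}N^{-2s}n^{2s+1-2d},\qquad\Delta(n)=\sqrt{\frac nN}+Mn^{-\beta}+b(n).
\]
For $n\le1/\lambda$ we have $b(n)\asymp\bar T_n/F_n$. So $\Delta(n)$ collects the relative errors of $V_n$ that come from sampling, from short memory and from the trend. The effect of tempering on $\log V_n$ is of order $(\lambda n)^2$. The minimax rate turns out to be the best ratio of the two,
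\begin{equation}\label{rate}
r_N=r_N(\theta)=\inf_{1\le n\le1/\lambda}\frac{\Delta(n)}{(\lambda n)^2}\ \ge\ (N\lambda)^{-1/2}.
\end{equation}

The estimator is computed in three steps.
\begin{description}
\item[Step 1] Let $\bar n$ be the smallest $n\in\D$, $n\ge A$, with $V_n<8\bar T_n$ or $V_n\le A^{d_0-1}V_{n/A}$.
\item[Step 2] Let $\hat n$ minimize $n^{-2}\big(\sqrt{n/N}+Mn^{-\beta}+\bar T_n/V_n\big)$ over dyadic $n\in[A^2,\bar n/(2A)]$.
\item[Step 3] Let $(\hat\tau,\hat d,\hat\lambda)$ minimize $\max_{k\in\{\hat n,\hat n/A,\hat n/A^2\}}|\log(V_k/F_k(\theta'))|$ over $\theta'$ with $\lambda'\le1/\hat n$.
\end{description}
If a step is undefined we set $\hat\lambda=0$. Step 1 stops when the trend may dominate or when the spectrum has become flat.

Let $U(\theta)=\{(\tau',d,\lambda'):\tau\le\tau'\le2\tau,\ \lambda\le\lambda'\le2\lambda\}$. The local risk of an estimator $\tilde\lambda$ is
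\[
\mathrm{Risk}(\tilde\lambda,\theta)=\sup_{\theta'\in U(\theta)}\ \sup_{\PP\in\mathcal P(\theta')}\Big(\E\min\big\{1,|\tilde\lambda/\lambda'-1|^2\big\}\Big)^{1/2}.
\]

\begin{thm}\label{thm:rate}
Let $s\ge d-1/2$ and $0<\lambda\le A^{-3}/2$. There are constants $c,C$, not depending on $N$, $\theta$ or $L$, such that
\begin{itemize}
\item[(a)] $\mathrm{Risk}(\hat\lambda,\theta)\le C\min(1,r_N)$;
\item[(b)] $\mathrm{Risk}(\tilde\lambda,\theta)\ge c\min(1,r_N)$ for every estimator $\tilde\lambda$, even if the errors are known to be Gaussian.
\end{itemize}
\end{thm}

We call $\lambda_N$ \emph{estimable} if the local risk of some estimator tends to zero. By Theorem \ref{thm:rate} this happens if and only if $r_N\to0$. Recall the exponents \eqref{exponents}, and put $\gamma_2=s(2+\beta)/(2s+1-2d+\beta)$.

\begin{cor}\label{cor}
Let $\tau,d,L$ and $s\ge d-1/2$ be fixed, and let $\lambda=\lambda_N\to0$.
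\begin{itemize}
\item[(a)] If $d<1/2$ and $s\le d+1/2$, then
\[
r_N\asymp(N\lambda)^{-1/2}+M\lambda^\beta+(N^{\gamma_0}\lambda)^{-(2s+1-2d)},
\]
and $\lambda_N$ is estimable if and only if $N^{\gamma_0}\lambda_N\to\infty$.
\item[(b)] If $d<1/2$ and $s>d+1/2$, let $\gamma=\gamma_1$ when $M=0$ and $\gamma=\min(\gamma_1,\gamma_2)$ when $M>0$. Then $\gamma>\gamma_0$,
\[
r_N\asymp(N\lambda)^{-1/2}+M\lambda^\beta+(N^{\gamma}\lambda)^{-2},
\]
and $\lambda_N$ is estimable if and only if $N^{\gamma}\lambda_N\to\infty$.
\item[(c)] If $d\ge1/2$, then $\lambda_N$ is estimable if and only if $N\lambda_N\to\infty$. In that case $r_N\asymp(N\lambda)^{-1/2}+M\lambda^\beta$, provided $s\ge1/4$.
\end{itemize}
\end{cor}

\begin{rem}
{\rm The memory parameter is constant on $U(\theta)$, while $\hat\lambda$ does not use it. Hence not knowing $d$ has no effect on the rate. The term $M\lambda^\beta$ is the extent to which $\lambda$ is identified when $g$ is unknown. For $M=0$, $d=1/4$ and $s=1$, the three exponents in \eqref{exponents} are $3/4$, $4/5$ and $13/16$.}
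\end{rem}

Next we remove the need to know $s$ and $L$. Let $\ell(x)=\log^2(16+x)$ in general, and $\ell(x)=\log\log(16+x)$ if the innovations are assumed to be sub-Gaussian. Put
\[
\rho(n)=\sqrt{\ell(N/n)\,n/N}+Mn^{-\beta},
\]
\[
\mathcal C_n=\Big\{\theta':\ \lambda'\le\lambda_1,\ \ |\log(V_k/F_k(\theta'))|\le D\rho(k)\text{ for all dyadic }k\le n\Big\},\qquad n\in\D .
\]
Here $D$ is a large constant and $\lambda_1$ a small one. They are chosen in the proof of Lemma \ref{lem:adapt} and do not depend on $s$, $L$ or $\theta$. The sets $\mathcal C_n$ decrease with $n$. Let $\check\theta=(\check\tau,\check d,\check\lambda)$ be any measurably chosen point of the last nonempty one, and a fixed point if all are empty. Define
\[
\tilde r_N(s)=\inf_{1\le n\le1/\lambda}\frac{\rho(n)+b(n)}{(\lambda n)^2}\ \le\ \ell(N)^{1/2}\,r_N,
\]
\[
\pi_N(\tilde\lambda,x)=\sup_{s_1\le s\le s_2}\ \sup_{\theta'\in U(\theta)}\ \sup_{\PP\in\mathcal P(\theta')}\PP\big(|\tilde\lambda/\lambda'-1|>x\,\tilde r_N(s)\big).
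\]
When $\ell$ is the iterated logarithm, the last supremum is restricted to sub-Gaussian innovations.

\begin{thm}\label{thm:adapt}
Let $\tau,d,L$ be fixed and $d+1/2\le s_1<s_2<q$.
\begin{itemize}
\item[(a)] If $\lambda_N\to0$ and $N\lambda_N\to\infty$, then $\pi_N(\check\lambda,C)\to0$ for some constant $C$.
\item[(b)] Let the innovations be sub-Gaussian, $M=0$, $d<1/2$ and $\lambda_N=N^{-\alpha}$, where $\gamma_*(s)<\alpha<\gamma_1(s)$ for all $s\in[s_1,s_2]$. Then
\[
\tilde r_N(s)\asymp r_N\,(\log\log N)^{(2s-1-2d)/(4s+1-4d)},
\]
and $\liminf_N\inf_{\tilde\lambda}\pi_N(\tilde\lambda,c)\ge1/3$ for some $c>0$.
\end{itemize}
\end{thm}

\begin{rem}
{\rm We do not treat adaptation for $s<d+1/2$, and we do not claim that the logarithmic factor is necessary outside the range in part (b). Limit distributions for $\hat\lambda$, and practical values of $A$, $D$ and $\lambda_1$, are not studied here.}
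\end{rem}

\section{Estimation of the regression function with semi-long memory errors}\label{sec:trend}

Let $s\in\{1,\ldots,q-1\}$, and let $\nabla_s$ be the $(N-s)\times N$ matrix of differences of order $s$. We replace Assumption 3 by the Sobolev condition
\[
\mu\in\mathcal W_s(L)=\big\{\mu:\ N^{2s-1}|\nabla_s\mu|^2\le L^2\big\}\subset\mathcal N_s(2^qL).
\]
It holds whenever $\int_0^1m^{(s)}(x)^2dx\le L^2$, and no periodicity is required. Define $u=u_N>0$ and $R_N$ by
\begin{equation}\label{pinsker}
\int|\omega|^s(u^s-|\omega|^s)_+f_\theta=L^2N^{-2s},\qquad R_N=\int\big(1-|\omega/u|^s\big)_+f_\theta .
\end{equation}

We consider the smoothing matrices
\[
S_{p,v}=\big(I-v^{-p}(\nabla_p^T\nabla_p)^{1/2}\big)_+,\qquad p\in\{1,\ldots,q-1\},\quad v\in\{e^{-k/\log N}:k\in\mathbb N\}\cap[N^{-1},N^{-1/2}],
\]
where the positive part is applied to the eigenvalues. Compute $\check\theta$ with $\ell(x)=\log^2(16+x)$, and let $\check f$ be the function \eqref{ftheta} with parameter $(\check\tau,\check d,\max(\check\lambda,1/N))$. Our estimator is $\hat\mu=\hat SY$, where $\hat S$ minimizes
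\begin{equation}\label{mallows}
\mathrm{Cr}(S)=\|Y-SY\|_N^2+\frac2N\tr\big(S\,\Sigma(\check f)\big)
\end{equation}
over these matrices. It does not use $s$, $L$ or $\theta$.

\begin{thm}\label{thm:trend}
Let $\tau,d,L$ and $s\in\{1,\ldots,q-1\}$ be fixed, and let $\lambda_N\to0$. If $d\ge1/2$, assume that $N\lambda_N^{2d}\ge N^{\epsilon_0}$ for some $\epsilon_0>0$. Let the suprema below run over $\mu\in\mathcal W_s(L)$ and over all errors that satisfy Assumptions 1--2 with parameter $(\tau,d,\lambda_N)$. Then for every $\delta>0$,
\begin{itemize}
\item[(a)] $\sup\PP\big(\|\hat\mu-\mu\|_N^2>(1+\delta)R_N\big)\to0$;
\item[(b)] $\inf_{\tilde\mu}\sup\PP\big(\|\tilde\mu-\mu\|_N^2>(1-\delta)R_N\big)\to1$, even if the errors are known to be Gaussian with spectral density $f_\theta$;
\item[(c)] $R_N\asymp(Nu_N)^{-2s}$, and
\[
R_N\asymp\begin{cases}\min\big\{N^{-\frac{2s(1-2d)}{2s+1-2d}},\ (N\lambda_N^{2d})^{-\frac{2s}{2s+1}}\big\},&d<1/2,\\[2pt]
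(N\lambda_N^{2d})^{-\frac{2s}{2s+1}},&d\ge1/2.\end{cases}
\]
\end{itemize}
\end{thm}

\begin{rem}
{\rm The effective bandwidth is $h=1/(Nu_N)$. For $s=2$ and $d<1/2$ this gives
\[
h\asymp\min\big\{N^{-(1-2d)/(5-2d)},\ (N\lambda_N^{2d})^{-1/5}\big\},
\]
and the two expressions agree at $\lambda_N=N^{-4/(5-2d)}$. The same order is optimal for the Priestley--Chao estimator in \cite{DS} at an interior point with $m''\neq0$. Indeed, its frequency response is bounded below for $Nh|\omega|\le1$ and is $O(\min\{1,(Nh|\omega|)^{-1}\})$. So its variance is of order $(Nh)^{-1}(\lambda_N+1/(Nh))^{-2d}$, to be balanced against $h^4$. In particular, the regimes of a kernel estimator are separated by the limit of $Nh\lambda_N$ and not by that of $N\lambda_N$. The limit theorems of \cite[Section 3]{DS} have to be read with this change. We do not use them.}
\end{rem}

\begin{rem}
{\rm Some growth condition is needed when $d\ge1/2$. By \eqref{kernel} below, with $l=0$ and $\omega=0$, the Gaussian Fisher information for a constant trend is at most $CN(\lambda+1/N)^{2d}/\tau$. If $N\lambda_N^{2d}$ is bounded, not even a constant can be estimated consistently.}
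\end{rem}

\appendix
\section{Proofs}\label{sec:proofs}

We begin with a variance bound and two lemmas for the lower bounds. Let $Z$ be a vector of consecutive values of a linear process in $\zeta$ with spectral density $p$. Its covariance matrix $\Sigma$ has norm at most $\sup p$. For a vector $x$ and a symmetric matrix $H$, expanding in the innovations gives
\begin{equation}\label{var}
\Var(x^TZ)\le|x|^2\sup p,\qquad\Var(Z^THZ)\le C\tr(H\Sigma H\Sigma)\le C\tr(H^2\Sigma)\sup p .
\end{equation}

\begin{lem}\label{lem:trace}
Let $0<\lambda\le1$, let $\varphi\ge0$ be even and bounded, and put
$\Pi(\varphi)=\Sigma(f_\theta)^{-1/2}\Sigma(\varphi f_\theta)\Sigma(f_\theta)^{-1/2}$. Then $0\le\Pi(\varphi)\le(\sup\varphi)I$ and
\[
\tr\Pi(\varphi)\le CN\int\varphi+q\sup\varphi .
\]
\end{lem}

\pf{Lemma \ref{lem:trace}}
The first claim is clear. Let $\mathcal T$ be the span of $e^{i\omega},\ldots,e^{iN\omega}$ with the norm $\|P\|^2=\int|P|^2f_\theta$. Then $\tr\Pi(\varphi)=\sum_j\int|P_j|^2\varphi f_\theta$ for any orthonormal basis $(P_j)$ of $\mathcal T$.

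Take a smooth function $\chi$ with compact support that equals one on $[0,1]$, and put $K(x)=\sum_j\chi(j/N)e^{ijx}$. Every $P\in\mathcal T$ equals its convolution with $K$. Summation by parts gives $|K^{(l)}(x)|\le CN^{1+l}(1+Nw(x))^{-q}$ for $0\le l\le q$. The function $f_*=\tau(\lambda+N^{-1}+w)^{-2d}$ satisfies $f_*\le Cf_\theta$ and $f_*(\omega)/f_*(x)\le(1+Nw(\omega-x))^{2d}$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{kernel}
f_*(\omega)|P^{(l)}(\omega)|^2\le C\|P\|^2N^{2+2l}\int(1+Nw)^{2d-2q}\le CN^{1+2l}\|P\|^2 .
\end{equation}

Let $\mathcal T_0$ consist of the $P\in\mathcal T$ with a zero of order at least $q$ at the origin. We claim that $f_\theta|P|^2\le CN\|P\|^2$ everywhere if $P\in\mathcal T_0$. For $|\omega|\ge1/N$ this is \eqref{kernel} with $l=0$, since there $f_\theta\le Cf_*$. For $|\omega|<1/N$, Taylor's formula and \eqref{kernel} with $l=q$ give $|P(\omega)|^2\le C(N|\omega|)^{2q}N\|P\|^2/f_*(0)$. Moreover $f_\theta(\omega)\le C(N|\omega|)^{-2d}f_*(0)$, and the claim follows.

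For an orthonormal basis of $\mathcal T_0$, the sum $\sum_j|P_j(\omega)|^2$ is the maximum of $|P(\omega)|^2$ over the unit ball of $\mathcal T_0$. Hence $\mathcal T_0$ contributes at most $CN\int\varphi$ to the trace. Its complement has dimension at most $q$. \qed

\begin{lem}\label{lem:prior}
Let $\mu$ be a centred stationary Gaussian sequence with spectral density
$t(\omega)\le\eta L^2N^{-2s}(|\omega|+1/N)^{-2s-1}$. Then $\PP(\mu\notin\mathcal N_s(L))\le C\eta$, uniformly for $s$ in compact subsets of $(0,q)$.
\end{lem}

\pf{Lemma \ref{lem:prior}}
Write $\mu=\sum_{l\ge0}\mu_l$, where $\mu_0$ carries the frequencies $N|\omega|\le1$ and $\mu_l$ those with $2^{l-1}<N|\omega|\le2^l$. Put
\[
J_l=L^{-2}2^{2ls}\Big(\|\mu_l\|_N^2+\|(N2^{-l})^q(1-B)^q\mu_l\|_N^2\Big).
\]
Both sequences inside the norms have spectral density at most $C\eta L^2N2^{-l(2s+1)}$, supported on a set of length at most $2^{l+1}/N$. Thus $\E J_l\le C\eta$, and $\Var J_l\le C\eta^22^{-l}$ by \eqref{var}. It follows that $J=\max_lJ_l$ has $\E J\le C\eta+\sum_l(\Var J_l)^{1/2}\le C\eta$.

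We bound $(1-B^n)^q\mu_l$ either directly or through $(1-B^n)^q=(1+\cdots+B^{n-1})^q(1-B)^q$. For $n\le N$ this gives
\[
\Big(\frac1N\sum_{qn<j\le N}\big((1-B^n)^q\mu(j)\big)^2\Big)^{1/2}\le2^qL\sqrt J\sum_l2^{-ls}\min\big\{1,(n2^l/N)^q\big\}\le CL\sqrt J\,(n/N)^s .
\]
Markov's inequality completes the proof. \qed

\pf{Proposition \ref{prop:V}}
We have $G_n\le C\min\{(n|\omega|)^{2q},(n|\omega|)^{-4}\}$, and $G_n\ge c$ for $1\le n|\omega|\le2$. Also $(\lambda+1/n)/(\lambda+|\omega|)\le\max\{1,1/(n|\omega|)\}$ and $2q-2d\ge4$. Together with \eqref{ftheta} this proves (i). It also shows that the probability density $p_n=G_nf_\theta/F_n$ satisfies
\begin{equation}\label{pn}
c\,n\,\1\{1\le n|\omega|\le2\}\le p_n(\omega)\le C\,n\min\big\{(n|\omega|)^4,(n|\omega|)^{-4}\big\}.
\end{equation}

Write $V_n=T_n+2U_n+Q_n$, where $T_n$, $U_n$ and $Q_n$ are the averages of $(W_n\mu)^2$, $(W_n\mu)(W_nX)$ and $(W_nX)^2$. Since moving averages are contractions, $T_n\le2\bar T_n$. Next, $\E Q_n/F_n=\int p_ne^g$, and $\int p_n|g|\le CMn^{-\beta}$ by \eqref{pn}. As $g$ is bounded,
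\begin{equation}\label{meanQ}
|\log(\E Q_n/F_n)|\le CMn^{-\beta}.
\end{equation}
The spectral density of $W_nX$ is at most $CnF_n$. By \eqref{var}, $\Var Q_n\le CF_n^2n/N$ and $U_n=(T_nF_n)^{1/2}Z_n$, where $Z_n$ is a linear form in $\zeta$ with $\E Z_n^2\le Cn/N$. In particular $\E Z_n^4\le C(n/N)^2$. Define $\xi_n=|Q_n-\E Q_n|/F_n+Z_n^2$, so that $\E\xi_n^2\le Cn/N$. From $2|U_n|\le T_n+F_nZ_n^2$ we get
\[
\E Q_n-\xi_nF_n\le V_n\le\E Q_n+\xi_nF_n+4\bar T_n .
\]
With \eqref{meanQ} this gives (ii) for small $c_0$.

For (iii), write $Q_n/F_n=\zeta^TH\zeta$. Both $\|H\|$ and $\|H\|_{HS}^2$ are at most $Cn/N$. The Hanson--Wright inequality \cite{RV} states that
\[
\PP(|\zeta^TH\zeta-\tr H|>y)\le2\exp\big(-c\min\{y^2/\|H\|_{HS}^2,\ y/\|H\|\}\big),
\]
and it extends to infinite sequences by truncation. Moreover $\PP(Z_n^2>y)\le2e^{-cyN/n}$. Take $y=\frac12x\sqrt{n/N}$ in both bounds. \qed

\pf{Proposition \ref{prop:three}}
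Use the coordinates $(\log\tau,d,a^2)$, and let $k\le n$. On the segment from $\theta$ to $\theta'$ we have $ka\le2$, so $ck^2\omega^2\le k^2(a^2+w^2)\le4+k^2\omega^2$. By \eqref{pn},
\[
\frac{\partial\log F_k}{\partial d}=-\int p_k\log(a^2+w^2)=2\log k+O(1),\qquad
-\frac{\partial\log F_k}{\partial(a^2)}=d\int\frac{p_k}{a^2+w^2}\asymp k^2 .
\]
Put $x=\log(\tau'/\tau)$, $y=d'-d$ and $z=n^2(a'^2-a^2)$. Integration along the segment gives
\[
\delta_k:=\log\frac{F_k(\theta')}{F_k(\theta)}=x+y\big(2\log k+O(1)\big)-z\,h_k\,(k/n)^2,\qquad c\le h_k\le C,
\]
with constants that do not depend on $A$. Therefore
\[
\begin{pmatrix}\delta_n-\delta_{n/A}\\ \delta_{n/A}-\delta_{n/A^2}\end{pmatrix}
=\begin{pmatrix}2\log A+O(1)&-h_n+O(A^{-2})\\ 2\log A+O(1)&O(A^{-2})\end{pmatrix}
\begin{pmatrix}y\\ z\end{pmatrix}.
\]
For large $A$ the determinant is at least $c\log A$. This bounds $y$ and $z$, and the equation for $\delta_n$ then bounds $x/\log n$. Finally $|a'^2-a^2|\asymp|\lambda'^2-\lambda^2|$. \qed

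\pf{Theorem \ref{thm:rate}(a)}
The function $\Delta(n)$ changes by a bounded factor when $n$ does. Hence $r_N(\theta')\asymp r_N(\theta)$ on $U(\theta)$, and it is enough to bound the risk under $\mathcal P(\theta)$ for $\lambda\le A^{-3}$. Write $r=r_N$. We may assume $r\le r_0$, where the small constant $r_0$ is chosen after $A$. There is a dyadic $n_*\in[A^3,1/\lambda]$ with
\[
\Delta(n_*)\le C(\lambda n_*)^2r\le Cr .
\]
Since $N\lambda\ge r^{-2}$, all dyadic $n\le2A/\lambda$ belong to $\D$. Let $\mathcal E$ be the event that $\xi_n\le c_0$ for all of them. Then $\PP(\mathcal E^c)\le C/(N\lambda)\le Cr^2$. On $\mathcal E$, \eqref{Vcrude} gives
\begin{equation}\label{clean}
V_n\ge cF_n,\qquad\text{and}\qquad V_n\le CF_n\ \text{ whenever }V_n\ge8\bar T_n,
\end{equation}
with constants that do not depend on $A$. We work on $\mathcal E$.

\emph{Step 1.} We show that $2n_*\le\bar n\le2A/\lambda$. Take the dyadic $n\in(A/\lambda,2A/\lambda]$. If $V_n\ge8\bar T_n$, then \eqref{clean} and Proposition \ref{prop:V}(i) give $nV_n\le C\tau\lambda^{-2d}$ and $(n/A)V_{n/A}\ge c\tau\lambda^{-2d}$. So $V_n\le A^{d_0-1}V_{n/A}$ for large $A$. In either case the rule has stopped by $n$.

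Now let $n\le n_*$. As $s\ge d-1/2$, the function $b$ is nondecreasing, and $\bar T_n/V_n\le Cb(n_*)\le Cr_0\le1/8$. Hence $V_n\asymp\tau n^{2d-1}$ for all such $n$. If also $n\ge A$, then $V_n/V_{n/A}\ge cA^{2d-1}>A^{d_0-1}$. So the rule does not stop at any $n\le n_*$.

\emph{Step 2.} Every candidate $n$ satisfies $n\le1/\lambda$ and $A\le n<\bar n$. By \eqref{clean}, its criterion is of order $n^{-2}\Delta(n)$. Since $n_*/A$ is a candidate,
\begin{equation}\label{nhat}
\Delta(\hat n)\le C(\lambda\hat n)^2r .
\end{equation}

\emph{Step 3.} The true parameter takes part in the minimization because $\lambda\le1/\hat n$. By \eqref{Vfine}, Proposition \ref{prop:three} and \eqref{nhat},
\[
\Big|\frac{\hat\lambda}\lambda-1\Big|\le\Big|\frac{\hat\lambda^2}{\lambda^2}-1\Big|\le Cr+C\max_{k\in\{\hat n,\hat n/A,\hat n/A^2\}}\frac{\xi_k}{(\lambda k)^2}.
\]
By \eqref{nhat} again, these three scales lie in the nonrandom set $\mathcal K=\{k\in\D:(\lambda k)^{-2}\sqrt{k/N}\le Cr\}$. Summing a geometric series,
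\[
\E\sum_{k\in\mathcal K}\frac{\xi_k^2}{(\lambda k)^4}\le C\sum_{k\in\mathcal K}\frac{k}{N(\lambda k)^4}\le Cr^2 .
\]
This proves part (a). \qed

\pf{Theorem \ref{thm:rate}(b)}
For $0<\delta\le1$, let $\theta_\delta=(\tau,d,\lambda_\delta)$ be obtained by multiplying $a^2$ by $1+\delta$. Then $1+c\delta\le\lambda_\delta/\lambda\le2$. Let $n=n(\omega)$ be the point of $[1,1/\lambda]$ closest to $1/|\omega|$, so that $n\asymp(\lambda+|\omega|)^{-1}$. We have $f_{\theta_\delta}=f_\theta e^{-\psi}$, where
\begin{equation}\label{psi}
0\le\psi(\omega)=d\log\Big(1+\frac{\delta a^2}{a^2+w^2}\Big)\le C\delta(\lambda n)^2 .
\end{equation}
Suppose that $n\le N$ and $\psi\le C\eta\,b(n)$ on a symmetric set $\Omega$. Since $f_\theta\le C\tau n^{2d}$,
\begin{equation}\label{hide}
t:=(f_\theta-f_{\theta_\delta})\1_\Omega\le C\eta L^2N^{-2s}n^{2s+1}\1_\Omega\le C\eta L^2N^{-2s}(|\omega|+1/N)^{-2s-1}.
\end{equation}
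By Lemma \ref{lem:prior}, a Gaussian trend with spectral density $t$ lies in $\mathcal N_s(L)$ with probability at least $1-C\eta$.

Put $\bar r=\min(1,r_N)$ and $\delta=\eta\bar r$, where $\eta$ is a small constant. Let $\PP_0$ be the Gaussian law with $\mu=0$ and spectral density $f_\theta$.

Suppose first that $M\lambda^\beta\ge\bar r/3$. Then
\[
|\psi(\omega)-\psi(0)|\le\frac{d\,\delta w^2}{a^2+w^2}\le d\,\delta\,(|\omega|/\lambda)^\beta\le M|\omega|^\beta .
\]
So $\PP_0$ also belongs to $\mathcal P(\tau e^{\psi(0)},d,\lambda_\delta)$, with $g=\psi-\psi(0)$. This parameter lies in $U(\theta)$, and the bound follows.

Now let $M\lambda^\beta<\bar r/3$. By \eqref{rate}, at each frequency one of the three terms of $\Delta(n)$ is at least $\bar r(\lambda n)^2/3$. Let $\Omega_1$ be the set where this holds for $\sqrt{n/N}$. Let $\Omega_2$ be the set outside $\Omega_1$ where it holds for $Mn^{-\beta}$, and let $\Omega_3$ be the rest. We hide the change from $\theta$ to $\theta_\delta$ in a different way on each set.

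On $\Omega_2$ we have $|\omega|>\lambda$, hence $1/n\le|\omega|$ and $\psi\le C\eta M|\omega|^\beta$. So $g=\psi\1_{\Omega_2}$ satisfies Assumption 2. On $\Omega_3$ we have $\psi\le C\eta\,b(n)$, and $n<N$ because $\omega\notin\Omega_1$. So \eqref{hide} applies with $\Omega=\Omega_3$. Let $\PP_1$ be the law of $Y$ when the errors are Gaussian with spectral density $f_{\theta_\delta}e^g$ and $\mu$ is an independent Gaussian sequence with spectral density $t$. Under $\PP_1$, $Y$ is centred Gaussian with spectral density
\[
f_\theta(1-\varphi),\qquad\varphi=(1-e^{-\psi})\1_{\Omega_1}.
\]
We have $\Omega_1=\{n\le n_0\}$ with $n_0^3=9/(N\bar r^2\lambda^4)$. With $n_1=\min(n_0,1/\lambda)$, \eqref{psi} gives $\varphi\le C\eta\bar r\lambda^2\min(n_1,1/|\omega|)^2$. By Lemma \ref{lem:trace},
\[
\tr\Pi(\varphi)^2\le\sup\varphi\cdot\tr\Pi(\varphi)\le C\eta^2\big(N\bar r^2\lambda^4n_1^3+1\big)\le C\eta^2 .
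\]
The eigenvalues $x_j$ of $\Pi(\varphi)$ lie in $[0,1/2]$. So the Kullback--Leibler divergence of $\PP_1$ from $\PP_0$ is
\[
\frac12\sum_j\big(-x_j-\log(1-x_j)\big)\le\frac12\sum_jx_j^2\le C\eta^2 .
\]
Conditioning on $\mu\in\mathcal N_s(L)$ moves $\PP_1$ by at most $C\eta$ in total variation, and turns it into a mixture of laws in $\mathcal P(\theta_\delta)$. For small $\eta$ this mixture is within $1/2$ of $\PP_0$. Hence every estimator has relative error at least $c\eta\bar r$, with probability at least $1/4$, under $\PP_0$ or under some law in $\mathcal P(\theta_\delta)$. \qed

\pf{Corollary \ref{cor}}
Write $n^{-2}\Delta(n)=\Phi(n)+n^{-2}b(n)$, where $\Phi(n)=N^{-1/2}n^{-3/2}+Mn^{-2-\beta}$ is decreasing. In case (a) the second term is nonincreasing, so the infimum in \eqref{rate} is attained at $n=1/\lambda$.

In case (b) the second term is increasing. If $n_c$ is the point where the two terms cross, then $r_N\asymp\lambda^{-2}\{\Phi(1/\lambda)+\Phi(n_c)\}$. The term $n^{-2}b(n)$ meets $N^{-1/2}n^{-3/2}$ at $n\asymp N^{\gamma_*}$, with value of order $N^{-2\gamma_1}$. If $M>0$, it meets $Mn^{-2-\beta}$ at $n\asymp N^{2s/(2s+1-2d+\beta)}$, with value of order $N^{-2\gamma_2}$. Thus $\Phi(n_c)\asymp N^{-2\gamma}$. Each of $\gamma_1>\gamma_0$ and $\gamma_2>\gamma_0$ reduces to $2s-1-2d>0$.

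In case (c), $b(1/\lambda)\le C(N\lambda)^{-2s}$, and $(N\lambda)^{-1/2}+M\lambda^\beta\le r_N\le\Delta(1/\lambda)$. \qed

\medskip
The remaining upper bounds rest on the following lemma.

\begin{lem}\label{lem:adapt}
Let Assumptions 1--3 hold and $\lambda_N\to0$. Let $n_N=o(N)$ be dyadic, with $A^2\le n_N\le1/(4\lambda_N)$ and $b(k)\le\rho(k)$ for all dyadic $k\le n_N$. Then, with probability tending to one uniformly over the model,
\[
\frac{|\log(\check\tau/\tau)|}{\log n_N}+|\check d-d|+n_N^2|\check\lambda^2-\lambda^2|\le C\rho(n_N).
\]
\end{lem}

\pf{Lemma \ref{lem:adapt}}
By Proposition \ref{prop:V}(ii) or (iii), according to the choice of $\ell$, there is a constant $D_1$ such that, for large $N$ and $k\le n_N$,
\[
\PP\Big(\xi_k>D_1\sqrt{\ell(N/k)k/N}\Big)\le C\log^{-2}(N/k).
\]
The sum of these bounds over dyadic $k\le n_N$ tends to zero. Suppose that none of the events occurs. For large $N$ we then have $\xi_k\le c_0$, and \eqref{Vfine} shows that $\theta\in\mathcal C_{n_N}$ if $D$ is large enough. Hence also $\check\theta\in\mathcal C_{n_N}$.

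Take $\lambda_1\le A^{-2}$, and let $n\ge A^2$ be the largest dyadic number not exceeding $\min(n_N,1/\check\lambda)$. Proposition \ref{prop:three} gives the asserted inequality with $n$ in place of $n_N$. Suppose that $n<n_N$. Then $n\check\lambda>1/2$ and $n\lambda\le1/4$, so that
\[
3/16\le CD\rho(n)\le CD\big\{o(1)+M(2\lambda_1)^\beta\big\}.
\]
This is impossible if $\lambda_1$ is small enough. Thus $n=n_N$. \qed

\pf{Theorem \ref{thm:adapt}}
(a) The rate $\tilde r_N$ changes by a bounded factor on $U(\theta)$, and the bounds below are uniform in $s$ and on $U(\theta)$. So we argue at $\theta$. The function $n^{-2}\rho(n)$ decreases and $n^{-2}b(n)$ is nondecreasing. Let $n_N$ be the largest dyadic $n\le1/(4\lambda)$ with $b(n)\le\rho(n)$. Then $n_N\to\infty$ because $s>1/2$, and $n_N=o(N)$. Lemma \ref{lem:adapt} bounds $|\check\lambda/\lambda-1|$ by $C(\lambda n_N)^{-2}\rho(n_N)$.

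For $n\le8n_N$ we have $n^{-2}\rho(n)\ge c\,n_N^{-2}\rho(n_N)$. If $8n_N<n\le1/\lambda$, then $b(2n_N)>\rho(2n_N)$ by the choice of $n_N$, and so $n^{-2}b(n)\ge c\,n_N^{-2}\rho(n_N)$. Hence $(\lambda n_N)^{-2}\rho(n_N)\le C\tilde r_N(s)$.

(b) Put $\Lambda=\log\log N$, and define $n_s$ by $b(n_s)=(\Lambda n_s/N)^{1/2}$. Then
\[
n_s\asymp N^{\gamma_*(s)}\Lambda^{1/(4s+1-4d)},\qquad n_s\le1/\lambda,\qquad\tilde r_N(s)\asymp(\lambda n_s)^{-2}b(n_s)\to0 .
\]
This gives the stated order of $\tilde r_N(s)$. Choose $J=\lfloor\sqrt{\log N}\rfloor$ equally spaced values $s^{(1)}<\cdots<s^{(J)}$ in $[s_1,s_2]$, and write $n_j$ for the corresponding scales. Since $\gamma_*$ has a positive derivative, $n_{j+1}/n_j\ge\exp(c\sqrt{\log N})$.

For each $j$ use the construction \eqref{psi} with $s=s^{(j)}$ and $\delta_j=\eta(\lambda n_j)^{-2}b(n_j)$. On $\Omega=\{|\omega|\le1/n_j\}$ we have $n_j\le n\le N$ and $\psi\le C\eta\,b(n_j)(n/n_j)^2\le C\eta\,b(n)$. So \eqref{hide} applies. Let $\PP_j$ be the law of $Y$ with this Gaussian trend and Gaussian errors of spectral density $f_{\theta_{\delta_j}}$. Then $Y$ has spectral density $f_\theta(1-\varphi_j)$, where
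\[
0\le\varphi_j\le C\eta(\Lambda n_j/N)^{1/2}(n_j\omega)^{-2}\,\1\{|\omega|>1/n_j\}.
\]
By Lemma \ref{lem:trace}, $\Pi_j=\Pi(\varphi_j)$ has norm at most $C\eta(\Lambda n_j/N)^{1/2}=o(1)$ and trace at most $C\eta(\Lambda N/n_j)^{1/2}$. Therefore $\tr(\Pi_j\Pi_k)\le C\eta^2\Lambda(n_j/n_k)^{1/2}$ for $j\le k$. A Gaussian integration gives
\[
\E_0\Big[\frac{d\PP_j}{d\PP_0}\frac{d\PP_k}{d\PP_0}\Big]=\det(I-\Pi_j\Pi_k)^{-1/2}\le\exp\tr(\Pi_j\Pi_k).
\]
The right side is at most $(\log N)^{C\eta^2}$ for $j=k$, and is $1+o(1)$ uniformly for $j\ne k$. If $C\eta^2<1/2$, the $\chi^2$ divergence of $J^{-1}\sum_j\PP_j$ from $\PP_0$ tends to zero. Conditioning each trend on its ball moves the mixture by at most $C\eta$.

Given $\tilde\lambda$, reject $\PP_0$ when $|\tilde\lambda/\lambda-1|>c\min_j\tilde r_N(s^{(j)})$. The zero trend belongs to every ball, so the error of the first kind is at most $\pi_N(\tilde\lambda,c)$. The $j$th alternative has $\lambda_{\delta_j}/\lambda-1\asymp\eta\,\tilde r_N(s^{(j)})$. So if $c$ is small relative to $\eta$, the error of the second kind under the conditioned mixture is also at most $\pi_N(\tilde\lambda,c)$. Thus $2\pi_N(\tilde\lambda,c)\ge1-C\eta-o(1)$. \qed

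\pf{Theorem \ref{thm:trend}}
Constants may now depend on $\tau,d,L$ and $\epsilon_0$. All statements in probability are uniform over the model.

\emph{Step 1: orders of magnitude.} The left side of the first equation in \eqref{pinsker} increases with $u$. It is of order $u^{2s+1}f_\theta(u)$ if $d<1/2$ or $u\le\lambda$. When $d\ge1/2$ we do have $u\le\lambda$ for large $N$, because $N^{2s}\lambda^{2s+1-2d}\to\infty$. Hence
\begin{equation}\label{orders}
u^{2s+1}f_\theta(u)\asymp N^{-2s},\qquad R_N\asymp uf_\theta(u)\asymp(Nu)^{-2s},\qquad N^c\le Nu\le CN^{1/3}.
\end{equation}
Solving for $u$ gives part (c). For $0<\epsilon\le1$ we also have
\begin{equation}\label{low}
\int f_\theta\1\{|\omega|\le\epsilon u\}\le C\epsilon^cR_N,\qquad f_\theta(\epsilon u)\le C_\epsilon R_N/u .
\end{equation}

\emph{Step 2: the risk of a fixed smoother.} For $S=S_{p,v}$ let
\[
\RR(S)=\E\|SY-\mu\|_N^2=\|(I-S)\mu\|_N^2+\int\|Se_\omega\|_N^2f,\qquad e_\omega=(e^{ij\omega})_{j\le N}.
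\]
By the definition of $S$, $\|(I-S)x\|_N^2\le v^{-2p}|\nabla_px|^2/N$. Taking $x=e_\omega$ shows that
\begin{equation}\label{pointwise}
\vartheta(\omega):=\|Se_\omega\|_N^2-(1-|\omega/v|^p)_+^2\in[0,1].
\end{equation}
Adding a nonnegative matrix of rank at most $p$ to $\nabla_p^T\nabla_p$ gives the circulant matrix with eigenvalues $w(2\pi k/N)^{2p}$. By interlacing,
\begin{equation}\label{interlace}
\tr S^l\le p+\sum_{k=1}^N\big(1-v^{-p}w(2\pi k/N)^p\big)_+^l\le CNv,\qquad l=1,2 .
\end{equation}
Now take $p=s$ and a grid point $v\le u$ with $v/u\to1$, and call this matrix $S_*$. Since $\int\|S_*e_\omega\|_N^2=N^{-1}\tr S_*^2$, the first inequality in \eqref{interlace} gives $\int\vartheta=o(u)$. Splitting at $|\omega|=\epsilon u$ and using \eqref{low}, we get $\int\vartheta f=o(R_N)$. As $f/f_\theta\to1$ on $|\omega|\le u$, \eqref{pinsker} yields
\begin{equation}\label{oracle}
\RR(S_*)\le(1+o(1))\Big\{u^{-2s}L^2N^{-2s}+\int(1-|\omega/u|^s)_+^2f_\theta\Big\}=(1+o(1))R_N .
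\end{equation}

\emph{Step 3: the estimated spectrum.} Put $\omega_N=\lambda+u$, and define $b$ with $2^qL$ in place of $L$. Let $n_N$ be the largest dyadic $n\le1/(4\omega_N)$ such that $b(k)\le\rho(k)$ for all dyadic $k\le n$. Then $n_N\to\infty$ and $n_N\le N^{1-c}$. We claim that
\begin{equation}\label{claim}
\rho(n_N)\log(1/\omega_N)\to0,\qquad\rho(n_N)/(n_N\omega_N)^2\to0 .
\end{equation}
If $8n_N\omega_N>1$, then $\rho(n_N)\le N^{-c}+C\omega_N^\beta$ and \eqref{claim} is clear. Otherwise $b(2n_N)>\rho(2n_N)\ge(n_N/N)^{1/2}$. For $d\ge1/2$ this is impossible, since then $b(k)\le C(k/N)^2$. For $d<1/2$ it forces $n_N\ge N^c$, so that $\rho(n_N)\le N^{-c}$. Moreover $u\ge cN^{-\gamma_0}$ by \eqref{orders}, and therefore
\[
\rho(n_N)\le Cb(2n_N)\le C(n_N\omega_N)^{\nu},\qquad\nu=2s+1-2d>2 .
\]
Thus $\rho(n_N)/(n_N\omega_N)^2\le C\rho(n_N)^{1-2/\nu}$, and \eqref{claim} holds in this case too.

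By \eqref{claim} and Lemma \ref{lem:adapt}, the quantities $\check\tau-\tau$, $(\check d-d)\log\omega_N$ and $(\check\lambda^2-\lambda^2)/\omega_N^2$ tend to zero in probability. Replacing $\check\lambda$ by $\max(\check\lambda,1/N)$ does not affect this. Consequently, for each fixed $\epsilon>0$,
\[
\sup\big\{|\check f(\omega)/f_\theta(\omega)-1|:\ \lambda+|\omega|\ge\epsilon\omega_N\big\}=o_P(1).
\]
This range contains $\{|\omega|\ge\epsilon u\}$. It contains all frequencies if $d\ge1/2$ and $\epsilon\le1/2$. If $d<1/2$, we have $\check f(\omega)\le C\check f(u)(u/|\omega|)^{2\check d}$ for $|\omega|\le u$. So in both cases the first bound in \eqref{low} also holds for $\check f$, with probability tending to one.

Let $S=S_{p,v}$ and $\bar v=\max(u,v)$, and write $\bar\RR(S)=R_N+\RR(S)$. By \eqref{low}, \eqref{pointwise} and the monotonicity of $f_\theta$,
\[
c\,\bar vf_\theta(\bar v)\le\int f_\theta\1\{|\omega|\le\bar v\}\le C\bar\RR(S).
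\]
Put $\omega_N'=(\lambda+N^{-1/2})^{1/2}$. On $|\omega|\le\omega_N'$ we have $f/f_\theta\to1$ uniformly. Outside this interval, $f$ and $\check f$ are $O_P(f_\theta(\omega_N'))=o_P(f_\theta(N^{-1/2}))$. Using $0\le S\le I$ and \eqref{interlace}, we obtain
\begin{equation}\label{plug}
\frac1N\big|\tr S\,\Sigma(\check f-f)\big|\le\int|\check f-f|\1\{|\omega|\le\bar v\}+C\bar v\sup_{|\omega|>\bar v}|\check f-f|=o_P\big(\bar\RR(S)\big),
\end{equation}
uniformly over the candidates $S$.

\emph{Step 4: the selection.} The quantities
\[
\|SY-\mu\|_N^2-\RR(S)\qquad\text{and}\qquad\mathrm{Cr}(S)-\|X\|_N^2-\RR(S)
\]
are linear combinations, with bounded coefficients, of the term in \eqref{plug} and of the terms
\[
\langle X,z\rangle_N,\qquad\langle X,HX\rangle_N-\E\langle X,HX\rangle_N,
\]
where $z\in\{(I-S)\mu,\,S(I-S)\mu\}$ and $H\in\{S,S^2\}$. Note that $\|z\|_N^2\le\RR(S)$.

Split $X=X'+X''$, where $X'$ carries the frequencies $|\omega|\le\epsilon u$. Both parts are linear processes in $\zeta$. By \eqref{var} and \eqref{low}, the displayed terms with $X''$ in place of $X$ have variance at most $C_\epsilon\bar\RR(S)^2/(Nu)$. There are $O(\log^2N)$ candidates and $Nu\ge N^c$. So these terms are $o_P(\bar\RR(S))$ uniformly in $S$. In particular, $\|SX''\|_N^2\le2\bar\RR(S)$ for all $S$ with probability tending to one.

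On that event, the terms that involve $X'$ are at most
\[
C\big(\|X'\|_N\,\bar\RR(S)^{1/2}+\|X'\|_N^2+\E\|X'\|_N^2\big),
\]
and $\E\|X'\|_N^2\le C\epsilon^cR_N$. As $\epsilon$ is arbitrary, both $\|SY-\mu\|_N^2$ and $\mathrm{Cr}(S)-\|X\|_N^2$ equal $\RR(S)+o_P(\bar\RR(S))$ uniformly in $S$. Part (a) now follows from $\mathrm{Cr}(\hat S)\le\mathrm{Cr}(S_*)$ and \eqref{oracle}.

\emph{Step 5: the lower bound.} Let $X$ be Gaussian with spectral density $f_\theta$. Let $\mu$ be an independent stationary Gaussian sequence with spectral density
\[
t=(1-\epsilon)\big(|u/\omega|^s-1\big)f_\theta\,\1\{\epsilon u\le|\omega|\le u\}.
\]
By \eqref{pinsker}, $N^{2s-1}|\nabla_s\mu|^2$ has mean at most $(1-\epsilon)L^2$. By \eqref{var} and \eqref{orders}, its variance is at most $C_\epsilon/(Nu)$. So $\PP(\mu\in\mathcal W_s(L))\to1$.

Allow the estimator to use $Y(j)=\mu(j)+X(j)$ for all $j\in\mathbb Z$. The error $Z=\mu-\E[\mu\mid Y]$ is independent of $Y$. It is stationary Gaussian with spectral density
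\[
\frac{tf_\theta}{t+f_\theta}\ge(1-\epsilon)\big(1-|\omega/u|^s\big)f_\theta\,\1\{\epsilon u\le|\omega|\le u\}.
\]
By \eqref{var} and \eqref{low}, $\E\|Z\|_N^2\ge(1-C\epsilon^c)R_N$ and $\Var\|Z\|_N^2\le C_\epsilon R_N^2/(Nu)$. Anderson's inequality \cite{And} states that a translation cannot increase the centred Gaussian measure of a symmetric convex set. Applying it conditionally on $Y$, we get for every estimator $\tilde\mu$ and small $\epsilon$,
\[
\PP\big(\|\tilde\mu-\mu\|_N^2\le(1-\delta)R_N\big)\le\PP\big(\|Z\|_N^2\le(1-\delta)R_N\big)\to0 .
\]
This proves part (b). \qed

\begin{thebibliography}{99}
\bibitem{And} T. W. Anderson (1955). The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. \emph{Proc. Amer. Math. Soc.} 6, 170--176.
\bibitem{CDM} E. Caron Parte, J. Dedecker and B. Michel (2026). Choosing the penalty in nonparametric regression: short and long-range dependence. arXiv:2609.29231.
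\bibitem{DS} K. De Brabanter and F. Sabzikar (2020). Asymptotic theory for regression models with fractional local to unity root errors. arXiv:2002.09753.
\bibitem{GRS} L. Giraitis, P. M. Robinson and A. Samarov (1997). Rate optimal semiparametric estimation of the memory parameter of the Gaussian time series with long-range dependence. \emph{J. Time Ser. Anal.} 18, 49--60.
\bibitem{HH} P. Hall and J. D. Hart (1990). Nonparametric regression with long-range dependence. \emph{Stochastic Process. Appl.} 36, 339--351.
\bibitem{HLS} C. Hurvich, G. Lang and P. Soulier (2005). Estimation of long memory in the presence of a smooth nonparametric trend. \emph{J. Amer. Statist. Assoc.} 100, 853--871.
\bibitem{IL} J. Istas and G. Lang (1997). Quadratic variations and estimation of the local H\"older index of a Gaussian process. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 33, 407--436.
\bibitem{Lep} O. V. Lepski (1990). On a problem of adaptive estimation in Gaussian white noise. \emph{Theory Probab. Appl.} 35, 454--466.
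\bibitem{Li} K.-C. Li (1986). Asymptotic optimality of $C_L$ and generalized cross-validation in ridge regression with application to spline smoothing. \emph{Ann. Statist.} 14, 1101--1112.
\bibitem{Nus} M. Nussbaum (1985). Spline smoothing in regression models and asymptotic efficiency in $L_2$. \emph{Ann. Statist.} 13, 984--997.
\bibitem{Otto} S. Otto (2020). Unit root testing with slowly varying trends. arXiv:2003.04066.
\bibitem{PM} P. C. B. Phillips and T. Magdalinos (2007). Limit theory for moderate deviations from a unit root. \emph{J. Econometrics} 136, 115--130.
\bibitem{Pin} M. S. Pinsker (1980). Optimal filtering of square-integrable signals in Gaussian noise. \emph{Probl. Inf. Transm.} 16, 120--133.
\bibitem{Rob} P. M. Robinson (1997). Large-sample inference for nonparametric regression with dependent errors. \emph{Ann. Statist.} 25, 2054--2083.
\bibitem{RV} M. Rudelson and R. Vershynin (2013). Hanson--Wright inequality and sub-Gaussian concentration. \emph{Electron. Commun. Probab.} 18, no. 82.
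\bibitem{SMM} F. Sabzikar, A. I. McLeod and M. M. Meerschaert (2019). Parameter estimation for ARTFIMA time series. \emph{J. Statist. Plann. Inference} 200, 129--145.
\bibitem{SS} F. Sabzikar and D. Surgailis (2018). Invariance principles for tempered fractionally integrated processes. \emph{Stochastic Process. Appl.} 128, 3419--3438.
\bibitem{SKR} P. Serra, T. Krivobokova and F. Rosales (2018). Adaptive non-parametric estimation of mean and autocovariance in regression with dependent errors. arXiv:1812.06948.
\bibitem{Spe} P. Speckman (1985). Spline smoothing and optimal rates of convergence in nonparametric regression models. \emph{Ann. Statist.} 13, 970--983.
\bibitem{Spo} V. G. Spokoiny (1996). Adaptive hypothesis testing using wavelets. \emph{Ann. Statist.} 24, 2477--2498.
\bibitem{WBCL} L. Wang, L. D. Brown, T. T. Cai and M. Levine (2008). Effect of mean on variance function estimation in nonparametric regression. \emph{Ann. Statist.} 36, 646--664.
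\bibitem{Wang} Y. Wang (1996). Function estimation via wavelet shrinkage for long-memory data. \emph{Ann. Statist.} 24, 466--484.
\end{thebibliography}

\end{document}
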